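# Optimal-order and exact learning of macroscopic stochastic dynamics from partial evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic model for the macroscopic observables of a large lattice system can be trained on simulations of small patches. Chen, Huang, Novoselov and Li bounded the resulting error in the drift and diffusion by $O(\delta t)$, where $\delta t$ is the time lag. They assumed that patches evolve independently, that the patch simulator is accurate, and that the observable is nearly additive over patches. We remove these three assumptions for all finite-range jump dynamics with bounded rates and local encoders. A signed combination of overlapping windows gives an error $O(\delta t^m)$, where $m$ grows linearly with the window side $\ell$. For nearest-neighbor spin-flip dynamics and observables, $m=\ell$. The bound holds at every lag, is uniform in the system size, and decays factorially in $m$. A lower bound shows that no method based on partial evolution in such windows has a higher order. With windows of random size and bounded expected volume, we recover the full-system loss exactly. The order $m$ is also attained for smooth lattice diffusions.

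## I. INTRODUCTION

The behavior of a material is usually summarized by a few spatial averages, such as a magnetization or a short-range order parameter. Their evolution can be modeled by a stochastic differential equation (SDE) fitted to microscopic trajectories [3]. For a large system, producing those trajectories is the main expense.

Several methods replace the large simulation by small ones. Patch dynamics advances coarse variables with buffered local runs [4]. Chen and Li [2] learn deterministic macroscopic equations from partially computed forces. For stochastic systems, Chen, Huang, Novoselov and Li [1] divide a snapshot into $K$ patches, evolve one of them, and multiply the covariance in the Gaussian likelihood by $K$. Their Theorem 1 states that the learned coefficients are within $O(\delta t)$ of those learned from full simulations. Besides a bounded encoder, it requires that:

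1. increments on different patches are conditionally independent;
2. the simulated law of a patch is within $O(\delta t^2)$ of the true marginal in total variation;
3. the mean increment of the observable is additive over patches up to $O(\delta t^2)$.

Interacting patches are generally correlated at every positive lag. Bonds that cross patch boundaries generally violate the third condition. Later work changes the encoder [5], or learns the propagation of local moments from trajectories [6]. We know of no later improvement of this comparison theorem.

How accurately, then, can small simulations determine the full-system drift and diffusion? We give three answers.

- **Fixed windows.** Overlapping windows attain an order proportional to their side, without assumptions 1–3 (Theorem 1).
- **Optimality.** No method using partial evolution in windows of the same side has a higher order (Theorem 2).
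- **Adaptive windows.** Windows of random size remove the error altogether, at an expected cost independent of the system size (Theorem 3).

A new loss is needed for these results. The loss of Ref. [1] has a first-order bias even for independent, exactly simulated patches (Proposition 1).

Several ingredients are known. Inclusion–exclusion over boxes comes from the cluster variation and finite lattice methods [7]. It has been applied to quantum expectation values in numerical linked-cluster expansions [8], and a related overlapping decomposition appears in Ref. [9]. Rigorous quantum results include short-time cluster expansions [10] and factorial finite-size bounds [11]. We use the graphical construction and path counting of Harris and Penrose [12]. The adaptive window follows the clan-of-ancestors idea [13]. Exchanging two replicas to localize a covariance is known in equilibrium Monte Carlo [14], and multiplying independent estimates is the double-sampling device [15]. What we add is the loss, a covariance estimate of sharp order valid for arbitrary snapshots and lags, and the lower bound.

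Section II describes the schemes and states the theorems. Section III applies them to the classes of systems studied in Ref. [1]. The proofs are in the appendices.

## II. METHODOLOGY

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $n=L^d$ sites and the sup-distance $|u-v|$. The state of each site lies in a Polish space. Fix integers $\rho\ge r\ge1$ and assume the following.

**(H1) Local dynamics.** Each site $u$ has an independent Poisson clock of rate $\gamma$. When it rings, an update reads the sites in $R_u$ and a fresh random mark, and may overwrite the sites in $W_u$. Here $u\in W_u\subseteq R_u$, and $W_u\cap R_v\neq\emptyset$ implies $|u-v|\le r$.

**(H2) Local encoder.** The latent state is $z=\varphi(x)=n^{-1}\sum_{i\in\Lambda}h_i(x)$, where $\|h_i\|\le M$ and $h_i$ depends only on a set of sites $Q_i\ni i$. The set $N_i=\{u:W_u\cap Q_i\ne\emptyset\}$ has diameter at most $\rho$.

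Updates may vary from site to site and may leave the state unchanged. Every finite-range jump process with bounded rates therefore satisfies (H1) for some $r$. The patch-averaged closure variables of Ref. [1] satisfy (H2) for some $\rho$. We use the Euclidean norm for vectors and the operator norm for matrices. The lag $\delta t>0$ is deterministic, and the snapshot $x$ has an arbitrary distribution.

### A. Closure modeling with overlapping windows

*The full-system target.* Let $\Delta z$ be the increment of $z$ when the whole system evolves from $x$ for time $\delta t$. Put

$$b(x)=\mathbb E_x[\Delta z]/\delta t,\qquad a(x)=\operatorname{Cov}_x(\Delta z)/\delta t .$$

The SDE $dz=\mu(z)\,dt+\Sigma^{1/2}(z)\,dB$ is conventionally fitted with the loss

$$\mathcal L[\mu,\Sigma]=\mathbb E\big[-2\log\mathcal N(\Delta z;\mu(z)\delta t,\Sigma(z)\delta t)\big].$$

By a minimizer we mean a pair, with $\Sigma\succ0$, that minimizes the conditional loss given $z$ for almost every $z$. For $\mathcal L$ it is

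$$\mu^*(z)=\mathbb E[b\mid z],\qquad \Sigma^*(z)=\mathbb E[a\mid z]+\delta t\operatorname{Cov}(b\mid z),\tag{1}$$

provided that this matrix is positive definite (Appendix A). The last term vanishes when $b$ is a function of $z$. We do not assume such a closure property.

*Signed partial evolution scheme.* For $S\subseteq\Lambda$, let $X^S$ be the state reached from $x$ at time $\delta t$ when only the clocks in $S$ run. Set

$$G(S)=\sum_i\big[h_i(X^S)-h_i(x)\big].$$

Only terms within distance $\rho$ of $S$ contribute, so $G(S)$ is computed locally. Also, $\Delta z=G(\Lambda)/n$.

Choose a stride $s$ dividing $L$ and an overlap $w\ge0$, and let $\ell=s+w$. For each of the $K=n/s^d$ corners $v\in(s\mathbb Z/L\mathbb Z)^d$ and each $e\in\{0,1\}^d$, define the window

$$B_{v,e}=v+\prod_{j=1}^d\{0,\dots,\ell-se_j-1\}.$$

It carries the sign $(-1)^{|e|}$, where $|e|=\sum_je_j$. In one dimension, this adds the windows and subtracts their overlaps. For $w=0$, the nonempty windows are the patches of Ref. [1].

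Sample $v$ uniformly. Run each $B_{v,e}$ twice, independently, to obtain $G_e^{(1)}$ and $G_e^{(2)}$. Define

$$Y=\frac1{s^d}\sum_e(-1)^{|e|}G^{(1)}_e,\qquad
V=\frac1{2ns^d}\sum_e(-1)^{|e|}\big(G^{(1)}_e-G^{(2)}_e\big)\big(G^{(1)}_e-G^{(2)}_e\big)^T .\tag{2}$$

*Macroscopic loss.* Let $Y'$ be a second draw of $Y$ from the same snapshot, with a fresh corner and fresh noise. We train with

$$\widetilde{\mathcal L}[\mu,\Sigma]=\mathbb E\Big[\log\det(2\pi\delta t\,\Sigma)+\frac{(Y-\mu\delta t)^T\Sigma^{-1}(Y'-\mu\delta t)+\operatorname{tr}(\Sigma^{-1}V)}{\delta t}\Big],\tag{3}$$

where $\mu$ and $\Sigma$ are evaluated at $z$. One training sample takes at most $3\cdot2^d$ runs in windows of side at most $\ell$. Write

$$\tilde b(x)=\mathbb E_x[Y]/\delta t,\qquad \tilde a(x)=\mathbb E_x[V]/\delta t .$$

*Theoretical justification.* Define

$$m=1+\Big\lfloor\frac{(w-2\rho+2r)_+}{r}\Big\rfloor,\qquad
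\lambda=16(2r+1)^d\gamma,\qquad
\varepsilon_w=C\lambda e^{\lambda\delta t}\frac{(\lambda\delta t)^m}{(m+1)!}.\tag{4}$$

The constant $C$ depends only on $d,r,\rho$ and is fixed in Appendix A.

**Theorem 1.** *Assume (H1), (H2) and $L\ge3\ell$. For every $\delta t>0$ and every $x$,*

$$\|\tilde b(x)-b(x)\|\le M\varepsilon_w,\qquad \|\tilde a(x)-a(x)\|\le M^2\varepsilon_w/n.\tag{5}$$

*Suppose also that $n\,\mathbb E[a\mid z]\succeq\kappa I$ for some $\kappa>M^2\varepsilon_w$. Then $\mathcal L$ and $\widetilde{\mathcal L}$ have unique minimizers $(\mu^*,\Sigma^*)$ and $(\tilde\mu,\tilde\Sigma)$, and*

$$\|\tilde\mu-\mu^*\|_\infty\le M\varepsilon_w,\qquad
\|\tilde\Sigma-\Sigma^*\|_\infty\le\frac{M^2\varepsilon_w}{n}+\delta t\,M\varepsilon_w(2\sigma+M\varepsilon_w).\tag{6}$$

*Here $\sigma=\|\operatorname{Cov}(b\mid z)\|_\infty^{1/2}\le2M(2\rho+1)^d\gamma$.*

Some nondegeneracy is necessary, since $\mathcal L$ has no minimizer if the matrix in (1) is singular.

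With $w=0$, Theorem 1 gives the first-order rate of Ref. [1] without assumptions 1–3. With $s=1$ and $\rho=r$, it gives the order $m=\lceil\ell/r\rceil$. The lag need not be small: at fixed $\delta t$, an overlap of order $\log n/\log\log n$ makes both errors smaller than any prescribed power of $1/n$.

The order $\lceil\ell/r\rceil$ is the best possible.

**Theorem 2.** *Let $\ell\ge1$, $m=\lceil\ell/r\rceil$ and $L\ge2(m+2)r$. There are two translation-invariant systems satisfying (H1) and (H2) with $\rho=r$ and $M=1$, with a common finite alphabet, encoder and snapshot $x$, such that:*

1. *For every $S$ of diameter less than $\ell$, the entire trajectory of the partial evolution from $x$ in $S$ has the same law in both systems.*
2. *For the dataset $\{x\}$ and every $\delta t>0$, their full-system minimizers satisfy*

$$\min\big\{|\mu_1^*-\mu_0^*|,\ n|\Sigma_1^*-\Sigma_0^*|\big\}\ge\frac{\gamma e^{-2\gamma\delta t}(\gamma\delta t)^m}{8\,(m+2)!}.\tag{7}$$

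Consider any method that observes the dynamics only through such runs, however many and however long. Its output has the same law in both systems. For each of $\mu^*$ and $n\Sigma^*$, it therefore errs by at least half the bound (7), with probability at least $1/2$, in one of them.

At fixed lag, the bounds (5) and (7) both have the form $\exp[-(1+o(1))\,m\log m]$. The smallest window side that determines $b$ and $na$ to accuracy $\eta$, uniformly over the class and over large $n$, is thus

$$\ell=(1+o(1))\,r\,\frac{\log(1/\eta)}{\log\log(1/\eta)},\qquad\eta\to0 .$$

### B. Adaptive window scheme

Theorem 2 excludes exactness for windows of bounded side. Exactness becomes possible if the window may depend on the clocks, which can be drawn before any transition rate is evaluated.

Draw Poisson events on $\Lambda\times[0,\delta t]$ at rate $2\gamma$ per site. Give each event an independent mark and an independent fair color, 1 or 2. The two colors drive independent copies $X^{S,1}$ and $X^{S,2}$ of $X^S$. Put

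$$\delta_i(S)=h_i(X^{S,1})-h_i(X^{S,2}).$$

A *chain* is a sequence of events, of any colors, with increasing times and with consecutive sites at distance at most $r$. Let $A_i$ be the set of events that begin a chain ending at a site of $N_i$; a single event counts as a chain. Let $T_i$ be the set of sites of the events in $A_i$. Write $i\leftrightarrow j$ if $A_i\cap A_j\neq\emptyset$.

Sample $i$ uniformly, simulate both colors in $U=\bigcup_{j\leftrightarrow i}T_j$, and replace (2) by

$$Y=h_i(X^{U,1})-h_i(x),\qquad V=\frac1{2n}\sum_{j\leftrightarrow i}\delta_i(U)\delta_j(U)^T.\tag{8}$$

**Theorem 3.** *Assume (H1) and (H2), and use (8). Then $\tilde b=b$ and $\tilde a=a$ at every lag, so $\widetilde{\mathcal L}=\mathcal L$ conditionally on each snapshot. The scheme needs only the clocks within a random distance $R$ of $i$, where*

$$\mathbb P(R>3\rho+w)\le\delta t\,\varepsilon_w/2\qquad\text{for all integers }w\ge0 .$$

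*All moments of $Y$, of $nV$, and of the number of simulated updates are bounded uniformly in $n$ and $x$.*

Since the losses themselves agree, so do their minimizers over any restricted model class, even one that does not contain (1).

## III. RESULTS

### A. Independent patches and the Predator–Prey system

We first compare the losses in the abstract setting of Ref. [1], without (H1) or (H2). Let $\Delta z_{\mathcal I}$ be the encoder increment on a uniformly chosen patch $\mathcal I$. Let $q$ be the simulated law of that patch and $\hat q$ its true marginal law. The loss of Ref. [1] is

$$\mathcal L_p=\mathbb E[-2\log\mathcal N(\Delta z_{\mathcal I};\mu\delta t,K\Sigma\delta t)].$$

The counterpart of (2) uses two runs of the same patch:

$$Y=\Delta z^{(1)}_{\mathcal I},\qquad V=\frac1{2K}\big(\Delta z^{(1)}_{\mathcal I}-\Delta z^{(2)}_{\mathcal I}\big)\big(\Delta z^{(1)}_{\mathcal I}-\Delta z^{(2)}_{\mathcal I}\big)^T.$$

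**Proposition 1.** *Let $\varphi$ be the average of patch encoders bounded by $M$. Suppose that the true patch increments are conditionally independent and that $\delta_{\rm TV}(q,\hat q)\le\eta$. Then*

$$\|\tilde b-b\|\le2M\eta/\delta t,\qquad\|\tilde a-a\|\le6M^2\eta/(K\delta t).$$

*If $\eta=0$, then $\widetilde{\mathcal L}=\mathcal L$. If in addition $\mathbb E[a\mid z]\succ0$, the diffusion $\Sigma^\dagger$ that minimizes $\mathcal L_p$ satisfies*

$$\Sigma^\dagger-\Sigma^*=\frac{\delta t}{K}\,\mathbb E\big[\operatorname{Cov}_{\mathcal I}(b_{\mathcal I})\mid z\big]-\delta t\Big(1-\frac1K\Big)\operatorname{Cov}(b\mid z),\tag{9}$$

*where $b_{\mathcal I}(x)=\mathbb E[\Delta z_{\mathcal I}\mid x,\mathcal I]/\delta t$.*

For example, let independent spins flip at rate 1, and let $z$ be the magnetization. Take one snapshot in which half the patches, of $n_s$ sites each, are all $+$ and the others are all $-$. Then $a=(1-e^{-4\delta t})/(n\delta t)$ and $b_{\mathcal I}=\mp(1-e^{-2\delta t})/\delta t$. Equation (9) gives

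$$\Sigma^\dagger/\Sigma^*=1+n_s\tanh\delta t .$$

Thus $\mathcal L_p$ cannot exceed first order in general. The example also contradicts the last clause of Theorem 1 of Ref. [1], which asserts $\Sigma^\dagger=\Sigma^*$ when $q=\hat q$. The proof there loses the first term of (9) by bounding an average of squares by the square of an average. With the loss (3), the clause holds for additive encoders.

Ref. [1] verifies additivity, independence and $q=\hat q$ for one Euler–Maruyama step of the Predator–Prey system. The loss (3) is therefore exact for that system. For $\eta=0$, the proof needs only square integrability.

### B. Ising model

Glauber dynamics, observed through the magnetization and the domain wall density, satisfies (H1) and (H2) with $r=\rho=1$ at every temperature. The $16\times16$ windows used in Ref. [1] give an error $O(\delta t^{16})$ with stride 1, and $O(\delta t^9)$ with stride 8.

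Closure variables given by arbitrary bounded functions of $4\times4$ blocks have $\rho=3$, and stride 1 then gives $O(\delta t^{12})$. In general, (4) exceeds first order once $w\ge2\rho-r$.

### C. Alloys and exchange dynamics

Vacancy diffusion with a finite barrier cutoff satisfies (H1), with unit cells as sites. Short-range order parameters satisfy (H2). Theorems 1 and 3 apply even though one jump can change two patches.

Such jumps can make $\mathcal L_p$ inconsistent. On a ring, let spins flip at rate 1 and let each neighboring pair exchange at rate 1. Start from the alternating snapshot, with $K\ge2$ patches and $q=\hat q$. The full magnetization initially jumps by $\pm2/n$ at rate $n$. A patch magnetization jumps by $\pm2/n_s$ at rate $n_s+2$. Hence $\Sigma^\dagger/\Sigma^*\to1+2/n_s$ as $\delta t\to0$. This system has $r=\rho=1$, so Theorem 1 gives order $w+1$.

### D. Lattice diffusions

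Consider $dX_u=f_u(X)\,dt+g_u(X)\,dB_u$, with finite-dimensional site variables and independent Brownian motions. Partial evolution freezes the coordinates outside $S$.

**Proposition 2.** *Suppose that $f_u,g_u$ depend only on sites within distance $r$ of $u$, and that (H2) holds with $N_i=Q_i$. Suppose that $f_u,g_u,h_i$ and their derivatives of each order are bounded uniformly in the site and in $n$. For $\delta t\le1$ and $L\ge3\ell$, (5) holds with $\varepsilon_w=C'\delta t^m$, where $C'$ is independent of $n$, $x$ and $\delta t$. Under the nondegeneracy condition of Theorem 1, so does (6).*

## IV. DISCUSSION

For finite-range jump dynamics, the side of the simulation window determines the attainable order, and signed overlapping windows attain it. Random windows remove the remaining bias.

Like Theorem 1 of Ref. [1], our results compare population losses. The empirical version of (3) can be unbounded below, so the eigenvalues of $\Sigma$ should be kept away from zero in training. The product term in (3) has sampling noise that does not decrease with $n$, so resolving $\operatorname{Cov}(b\mid z)$ at scale $1/n$ takes a number of draws that grows with $n$. When $b$ is a function of $z$, this cost can be avoided by regressing $Y/\delta t$ and $V/\delta t$ on $z$.

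Theorem 2 concerns runs started from the snapshot. It does not restrict methods that inspect the rates or restart from modified states. The adaptive scheme requires a simulator that accepts prescribed clock times. We have not optimized the constants in (4), and we do not treat long-range interactions or the generation of snapshots.

## Appendix A: Theoretical Analysis

*Proof of Theorem 1.* We identify the minimizers, analyze the signed sum of windows, and then bound the error.

### 1. Derivation of minimizers

Given $x$, the variables $Y$ and $Y'$ are independent with mean $\tilde b\,\delta t$. The conditional value of (3) is therefore

$$\log\det(2\pi\delta t\,\Sigma)+\delta t\,(\tilde b-\mu)^T\Sigma^{-1}(\tilde b-\mu)+\operatorname{tr}(\Sigma^{-1}\tilde a).\tag{A1}$$

The conditional value of $\mathcal L$ is the same expression with $b,a$ in place of $\tilde b,\tilde a$. Set

$$\tilde\mu=\mathbb E[\tilde b\mid z],\qquad\tilde\Sigma=\mathbb E[\tilde a\mid z]+\delta t\operatorname{Cov}(\tilde b\mid z).\tag{A2}$$

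Averaging (A1) given $z$ yields, up to a constant,

$$\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}\tilde\Sigma)+\delta t\,(\mu-\tilde\mu)^T\Sigma^{-1}(\mu-\tilde\mu).$$

If $\tilde\Sigma\succ0$, the first two terms equal $\log\det\tilde\Sigma+\sum_j(\theta_j-\log\theta_j)$, where the $\theta_j$ are the eigenvalues of $\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}$. The function $\theta-\log\theta$ has its unique minimum at 1. Hence (A2) is the unique minimizer. The same argument gives (1).

### 2. Signed sums of windows

For a vector- or matrix-valued set function $F$, put $\mathcal AF=\sum_{v,e}(-1)^{|e|}F(B_{v,e})$. Let $F_1(S)=\mathbb E_xG(S)$ and $F_2(S)=\operatorname{Cov}_xG(S)$. Since $Ks^d=n$,

$$\tilde b-b=\frac{\mathcal AF_1-F_1(\Lambda)}{n\,\delta t},\qquad
\tilde a-a=\frac{\mathcal AF_2-F_2(\Lambda)}{n^2\,\delta t}.\tag{A3}$$

**Lemma 1.** *Suppose that $F(\emptyset)=0$ and $F(S)=F(S\cap T)$ for all $S$, and let $D=\operatorname{diam}T$. Then*

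$$\|\mathcal AF-F(\Lambda)\|\le(7D)^d\,\mathbf 1\{D>w\}\,\max_S\|F(S)\|.$$

*Proof.* First let $D\le w$. By Möbius inversion, $F$ is a linear combination of the functions $\mathbf 1\{T'\subseteq S\}$ with $\emptyset\ne T'\subseteq T$. It suffices to show that $\mathcal A$ maps each of these to 1.

The signed sum factorizes over coordinates. Since $L>3w$, a coordinate projection of $T'$ lifts to a set of integers with minimum $\alpha$ and maximum $\beta\le\alpha+w$. Since $L\ge\ell+w$, an arc of $k\le\ell$ sites contains this projection exactly when its starting point lies in $(\beta-k,\alpha]$ modulo $L$. Subtracting the case $k=w$ from the case $k=\ell$ leaves $(\beta-\ell,\beta-w]$. This interval has $s$ integers, so it contains exactly one multiple of $s$. Every factor equals 1.

Now let $D>w$. Only windows meeting $T$ contribute. Each coordinate of their corners lies in an interval of $2D+\ell$ integers. That interval contains at most $(2D+w-1)/s+2\le3D$ multiples of $s$. So at most $(6D)^d$ windows contribute, and $1+(6D)^d\le(7D)^d$. ∎

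### 3. Localization of the mean and covariance

We use the colored events of Section II B. The sets $A_i$ depend only on the sites and times of the events. In particular, they do not depend on $S$ or on the colors.

When any collection of events is applied to $x$ in time order, deleting those outside $A_i$ leaves the final value of $h_i$ unchanged. To see this, let $H_t$ be the union of $Q_i$ and the read sets of all events of $A_i$ later than $t$. An event outside $A_i$ at time $t$ cannot write to $H_t$. Otherwise its site would lie in $N_i$ or within distance $r$ of a later event of $A_i$, and it would belong to $A_i$. An event of $A_i$ at time $t$ reads only sites of $H_{t-}$. By induction, the two evolutions agree on $H_t$ at every time $t$, and $H_{\delta t}=Q_i$.

Thus $h_i(X^{S,1})$ and $\delta_i(S)$ depend on $S$ only through $S\cap T_i$. We claim that

$$F_1(S)=\sum_i\mathbb E\big[h_i(X^{S,1})-h_i(x)\big],\qquad
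F_2(S)=\frac12\sum_{i,j}\mathbb E\big[\mathbf 1\{i\leftrightarrow j\}\,\delta_i(S)\delta_j(S)^T\big].\tag{A4}$$

The first identity is the definition. The second holds without the indicator, because the two colors give independent copies. Now condition on the sites, times and marks, and suppose that $A_i\cap A_j=\emptyset$. Reversing all colors in $A_i$ preserves the law, changes the sign of $\delta_i(S)$, and fixes $\delta_j(S)$. These terms have mean zero, which proves (A4).

Put $D_{ij}=\operatorname{diam}(T_i\cup T_j)$ and

$$J_i=\sum_j\mathbb E\big[(7D_{ij})^d\,\mathbf 1\{i\leftrightarrow j,\ D_{ij}>w\}\big].$$

Apply Lemma 1 inside each expectation in (A4). For the mean, only the term $j=i$ of $J_i$ is needed. We obtain

$$\|\mathcal AF_1-F_1(\Lambda)\|\le2M\sum_iJ_i,\qquad
\|\mathcal AF_2-F_2(\Lambda)\|\le2M^2\sum_iJ_i.\tag{A5}$$

### 4. Error analysis

Let $\Delta=(2r+1)^d$ and $\nu=(2\rho+1)^d$. Since $i\in N_i$, each $N_i$ has at most $\nu$ sites, and each site belongs to at most $\nu$ of the sets $N_j$.

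**Lemma 2.** *For a suitable $C=C(d,r,\rho)$ in (4), and every $L$, we have $J_i\le\delta t\,\varepsilon_w/2$.*

*Proof.* A *witness of size $k$* for $i$ consists of a site $j$ and four disjoint chains $P_1,\dots,P_4$, with $k$ events in total, such that:

- $P_1$ is nonempty and ends in $N_i$;
- the first event of $P_1$, followed by the possibly empty $P_2$, is a chain ending in $N_j$;
- for $t=3,4$, either $P_t$ is empty, or its last site lies in $N_i\cup N_j$ or within distance $r$ of a site of $P_1\cup\dots\cup P_{t-1}$.

*Existence.* Suppose that $i\leftrightarrow j$. Choose events $\alpha,\beta\in A_i\cup A_j$ whose sites are at distance $D_{ij}$. Let $o$ be the latest event of $A_i\cap A_j$, and take chains from $o$ to $N_i$ and to $N_j$. By the choice of $o$, they share no other event. They supply $P_1$ and $P_2$.

Follow a chain from $\alpha$ to $N_i\cup N_j$, stopping just before it first meets $P_1\cup P_2$, if it does. This gives $P_3$. Construct $P_4$ from $\beta$ in the same way, using $P_1\cup P_2\cup P_3$. The resulting witness contains $\alpha$ and $\beta$.

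*Size.* Join two events of the witness if their sites are within distance $r$, or both lie in $N_i$, or both lie in $N_j$. This graph is connected. A shortest path from $\alpha$ to $\beta$ has at most $k-1$ edges. It has at most one edge inside $N_i$ and at most one inside $N_j$, since the events in each set form a clique. Hence

$$D_{ij}\le\rho(k-1),\qquad D_{ij}\le r(k-1)+2(\rho-r).$$

If $D_{ij}>w$, the first inequality gives $k\ge2$, and together they give $k\ge m+1$.

*Count.* Fix the chain lengths $k_1,\dots,k_4$. Listing $P_1$ backward gives at most $\nu\Delta^{k_1}$ choices of sites. Listing $P_2$ forward and then choosing $j$ gives at most $\nu\Delta^{k_2}$ choices. Listing $P_t$ backward gives at most $(k+2)\nu\Delta^{k_t}$ choices for $t=3,4$.

For prescribed sites, the expected number of tuples of distinct Poisson events that are time-ordered within each chain is $(2\gamma\delta t)^k/\prod_tk_t!$. By the multinomial theorem, the expected number of witnesses of size $k$ is at most

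$$\nu^4(k+2)^2\frac{(8\Delta\gamma\delta t)^k}{k!}=\nu^4(k+2)^2\,2^{-k}\frac{(\lambda\delta t)^k}{k!}.$$

Choose $C=2\nu^4\sup_{k\ge1}(7\rho k)^d(k+2)^22^{-k}$. Since $j$ is part of the witness and $D_{ij}\le\rho k$,

$$J_i\le\frac C2\sum_{k\ge m+1}\frac{(\lambda\delta t)^k}{k!}\le\frac C2e^{\lambda\delta t}\frac{(\lambda\delta t)^{m+1}}{(m+1)!}=\frac{\delta t\,\varepsilon_w}2 .\qquad∎$$

Lemma 2, (A3) and (A5) prove (5). If $\kappa>M^2\varepsilon_w$, both $\mathbb E[a\mid z]$ and $\mathbb E[\tilde a\mid z]$ are positive definite. Hence (1) and (A2) are the unique minimizers.

Write $\tilde b=b+\xi$, where $\|\xi\|\le M\varepsilon_w$. By Cauchy–Schwarz,

$$\|\operatorname{Cov}(\tilde b\mid z)-\operatorname{Cov}(b\mid z)\|\le2\sigma M\varepsilon_w+M^2\varepsilon_w^2.$$

Subtracting (1) from (A2) now gives (6). Finally, $h_i$ changes only if a clock in $N_i$ rings, which has probability at most $\nu\gamma\delta t$. Thus $\sigma\le\sup\|b\|\le2M\nu\gamma$. ∎

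## Appendix B: Additional Proofs

### Proof of Theorem 2

Each site carries a label in {lit, unlit, armed, fired} and a spin $y_u\in\{-1,0,1\}$. When the clock at $u$ rings, $y_u$ is reset to an independent fair sign. If the site $u-re_1$ is lit, where $e_1$ is the first coordinate vector, the label at $u$ may also change:

- in both systems, unlit becomes lit;
- in system 1 only, armed becomes fired.

Take $h_u=\frac12(y_u+\mathbf 1\{u\text{ is fired}\})$. Both systems satisfy (H1) and (H2) with $\rho=r$ and $M=1$.

A *fuse* consists of $m+2$ sites spaced by $r$ along $e_1$: one lit site, then $m$ unlit sites, then one armed site. A segment of $(m+2)r$ sites holds $r$ interleaved fuses. Fill each lattice line in direction $e_1$ with as many such segments as possible. Label the remaining sites lit and set all spins to 0. This snapshot contains $N\ge n/[2(m+2)]$ fuses.

The first unlit site and the armed site of a fuse are at distance $mr\ge\ell$. A set $S$ of diameter less than $\ell$ omits one of them, so no armed site ever fires during partial evolution in $S$. With common clocks and marks, the two systems have identical trajectories. This proves part 1.

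Put $\tau=\gamma\delta t$. In the full evolution of system 1, the fuses fire independently. Each firing time is a sum of $m+1$ independent exponential times of rate $\gamma$. The firing probability $\theta=\mathbb P(\mathrm{Poisson}(\tau)\ge m+1)$ satisfies

$$\theta\ge e^{-\tau}\frac{\tau^{m+1}}{(m+1)!},\qquad1-\theta\ge e^{-\tau}.$$

The spins have the same law in both systems. They have mean zero given the clocks, so they are uncorrelated with the labels. Therefore

$$\mu_1^*-\mu_0^*=\frac{N\theta}{2n\,\delta t},\qquad
n(\Sigma_1^*-\Sigma_0^*)=\frac{N\theta(1-\theta)}{4n\,\delta t}.$$

Both minimizers exist because $n\Sigma_0^*=(1-e^{-\tau})/(4\delta t)>0$. Substituting the bounds on $N$ and $\theta$ gives (7). ∎

### Proof of Theorem 3

The set $U$ contains $T_i$ and every $T_j$ with $j\leftrightarrow i$. By part 3 of Appendix A, replacing $U$ by $\Lambda$ in (8) changes nothing. Averaging over $i$ and using (A4) gives

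$$\mathbb E_xY=F_1(\Lambda)/n=b\,\delta t,\qquad \mathbb E_xV=F_2(\Lambda)/n^2=a\,\delta t.$$

The losses agree by (A1).

To find $U$, follow chains backward from $N_i$ to obtain $A_i$. Then follow chains forward from $A_i$ to find all $j\leftrightarrow i$, and backward from these sets $N_j$. An event reached in the forward step at a site $u$ belongs to $A_u$, and $u\leftrightarrow i$. Hence every event reached lies in $U$.

Let $D^*=\max_{j\leftrightarrow i}D_{ij}$, with $D^*=0$ if $A_i=\emptyset$. The set $U$ lies within distance $\rho+D^*$ of $i$. Every relevant $j$ and every inspected clock therefore lies within distance $R=3\rho+D^*$. By Lemma 2,

$$\mathbb P(D^*>w)\le J_i\le\delta t\,\varepsilon_w/2 .$$

This tail is factorially small and independent of $n$. The bounds $\|Y\|\le2M$ and $\|nV\|\le2M^2(2R+1)^d$ give the first two moment claims.

Let $E_k$ be the number of events within distance $k$ of $i$. It is Poisson with mean at most $2\gamma\delta t(2k+1)^d$. The number of updates is at most $E_R$, and for every $p\ge1$,

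$$\mathbb E[E_R^p]\le\sum_k\big(\mathbb E[E_k^{2p}]\,\mathbb P(R=k)\big)^{1/2}.$$

This sum is bounded uniformly in $n$ and $x$. ∎

### Proof of Proposition 1

Additivity and independence give

$$b\,\delta t=\mathbb E_{\mathcal I}\mathbb E_{\hat q}[\Delta z_{\mathcal I}],\qquad
a\,\delta t=K^{-1}\mathbb E_{\mathcal I}\operatorname{Cov}_{\hat q}(\Delta z_{\mathcal I}).$$

The same formulas with $q$ give $\tilde b$ and $\tilde a$. Passing from $\hat q$ to $q$ changes the mean of a patch encoder by at most $2M\eta$. It changes the second moment by at most $2M^2\eta$, and the outer product of the mean by at most $4M^2\eta$. This proves the two bounds. For $\eta=0$, (A1) gives equality of the losses.

The argument in part 1 of Appendix A shows that $\Sigma^\dagger=\operatorname{Cov}(\Delta z_{\mathcal I}\mid z)/(K\delta t)$. For $\eta=0$, the law of total covariance gives

$$\Sigma^\dagger=\mathbb E[a\mid z]+\frac{\delta t}K\Big(\mathbb E[\operatorname{Cov}_{\mathcal I}(b_{\mathcal I})\mid z]+\operatorname{Cov}(b\mid z)\Big).$$

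Subtracting (1) yields (9). ∎

### Proof of Proposition 2

We work componentwise. Define

$$\mathcal G_u=f_u\cdot\nabla_u+\tfrac12\operatorname{tr}(g_ug_u^T\nabla_u^2),\qquad
\Gamma_u(F,H)=\nabla_uF^Tg_ug_u^T\nabla_uH.$$

Let $\mathcal G$ and $\Gamma$ be their sums over $u\in S$, and let $P_t$ be the semigroup of $\mathcal G$. The covariance $c_t(F,H)=P_t(FH)-P_tF\,P_tH$ satisfies $c_0=0$ and

$$\frac{d}{dt}c_t(F,H)=P_t\Gamma(F,H)+c_t(\mathcal GF,H)+c_t(F,\mathcal GH).\tag{B1}$$

With $Z=\sum_{i:Q_i\cap S\ne\emptyset}h_i$, we have $F_1(S)=(P_{\delta t}Z-Z)(x)$ and $F_2(S)=c_{\delta t}(Z,Z)(x)$. We expand both to order $m$ in $\delta t$.

*Remainders.* Call a function *extensive* if it is a sum of $O(|S|)$ smooth terms of bounded range, bounded together with their derivatives, and each site occurs in boundedly many terms. This class contains $Z$ and is preserved by $\mathcal G$ and $\Gamma$. An extensive $F$ satisfies $|P_tF|=O(|S|)$ and $\|\nabla F\|^2=O(|S|)$.

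The coefficients are Lipschitz in the Euclidean norm, uniformly in $n$ and $S$. Synchronous coupling and Gronwall's inequality therefore give $\|\nabla P_tF\|^2=O(|S|)$ for $t\le1$. By Itô's formula,

$$c_t(F,F)=\int_0^tP_{t'}\Gamma(P_{t-t'}F,P_{t-t'}F)\,dt'=O(|S|).$$

Iterating (B1) and applying Cauchy–Schwarz shows that the time derivatives of order $m+1$ of $F_1(S)$ and $F_2(S)$ are $O(|S|)$. Since $\sum_{v,e}|B_{v,e}|\le2^d(w+1)^dn$, the remainders contribute $O(n\,\delta t^{m+1})$ to each numerator in (A3).

*Coefficients.* The derivative of order $k$ at time zero, for $1\le k\le m$, is $\mathcal G^kZ$ for the mean. For the covariance it is a fixed linear combination of the terms $\mathcal G^{k_0}\Gamma(\mathcal G^{k_1}Z,\mathcal G^{k_2}Z)$ with $k_0+k_1+k_2=k-1$.

Expand these over the terms $h_i,h_j$ and the sites $u_1,\dots,u_k$ of the operators. Each summand is $\mathbf 1\{u_1,\dots,u_k\in S\}$ times a number independent of $S$. An operator at $u$ gives zero unless each of its arguments depends on $x_u$. It enlarges the dependence set only by sites within distance $r$ of $u$.

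For a nonzero summand, $T=\{u_1,\dots,u_k\}$ is therefore connected when we join sites within distance $r$, sites both in $Q_i$, and sites both in $Q_j$. As in Lemma 2, $\operatorname{diam}T\le r(k-1)+2(\rho-r)$, and the diameter is 0 if $k=1$. By (4), $k\le m$ implies $\operatorname{diam}T\le w$. Lemma 1 shows that these summands cancel in (A3).

This proves (5) with $\varepsilon_w=C'\delta t^m$. The deduction of (6) is unchanged. ∎
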